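# A Nyquist Law for Time-Optimal Control of Uncoupled Neuron Populations by One Weak Charge-Balanced Stimulus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long one weak charge-balanced stimulus needs to move $N$ uncoupled neurons from arbitrary phases to arbitrary phases. The neurons belong to a smooth family of exponentially stable oscillators, indexed by natural frequency in a compact positive interval, whose phase response curves have a nonzero first harmonic. Suppose the frequencies are drawn independently from a bounded density $g$, and the amplitude bound tends to zero but is at least $N^{-1/60}$. We prove that the worst-case minimum time is almost surely

$$(2\pi\|g\|_\infty+o(1))\,N .$$

The leading term depends neither on the shape of the phase response curve nor on the charge constraint. For a small fixed amplitude bound the upper estimate persists, and the lower estimate approaches it as the bound decreases. We also prove deterministic versions and find how many neurons can be controlled in a shorter time. The results hold for the asymptotic phases of full state-space models as well as for phase models.

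## 1. Introduction

A stimulating electrode sends the same current to many neurons. The current must be weak and must deposit no net charge. A basic question of neural control is how far such a signal can dictate the spike times of individual cells, and how long this takes.

For one neuron, Nabi and Moehlis [1] and Dasanayake and Li [2] derived extremal inter-spike times in phase models. The latter authors compared their controls numerically with the full Hodgkin–Huxley equations, and named the optimal control of a population as the next problem. Li, Dasanayake and Ruths [3] established controllability of finite theta, SNIPER and sinusoidal ensembles, and analyzed the minimum-time problem for two theta neurons. Later work treated phase assignment by entrainment [4], selective spiking of integrate-and-fire cells [5], and fast synchronization with a separate input for each oscillator [6]. To our knowledge, even the order of growth of the minimum time with the population size has not been determined.

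Linear theory suggests an answer. The trigonometric moment problem has a critical time equal to $2\pi$ times the density of its frequencies [7, 8]. Moment problems yield local controllability of nonlinear systems through the inverse function theorem; see [9] for an example involving many systems. An arbitrary spike pattern is not a small perturbation, however, and dividing it into small steps multiplies the critical time by the number of steps.

We show that the global nonlinear problem nevertheless has the same critical time. The lower bound is a comparison argument of Sturm type. The upper bound alternates two kinds of stimulation. A *reset* collapses the phase circle of each neuron, apart from one tiny arc. A *window* carries a selected group of neurons onto their exceptional arcs, where a minute change of input decides whether each of them gains a cycle. A topological argument then reaches all intermediate phases at once. The reset is a quantitative form of the known synchronization of oscillators by common random input [10, 11]. The count of one turn per prescribed value has a classical analogue in boundary interpolation by Blaschke products [12].

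Section 2 states and proves the main results. Section 3 gives examples, and Section 4 shows that full state-space models are covered. The appendices contain the cited theorems and a linear lemma.

## 2. Charge-Balanced Time-Optimal Control for Populations of Spiking Neuron Oscillators

A neuron of natural frequency $\omega\in\Omega=[a,b]$, where $0<a<b$, is described by

$$
\dot\theta=\omega+Z(\theta,r,\omega)\,u,\qquad
\dot r=Y(\theta,r,\omega)+W(\theta,r,\omega)\,u. \tag{1}
$$

Here $\theta\in\mathbb R$ is the phase, spikes occur at $\theta\in2\pi\mathbb Z$, and the vector $r$ measures displacement from the limit cycle. The coefficients are smooth for $|r|\le r_0$ and $2\pi$-periodic in $\theta$. The usual phase model is the case in which $r$ is absent. Throughout, we assume:

**(A1)** $Y(\theta,0,\omega)=0$, and $\langle\partial_rY\,\xi,\xi\rangle\le-\lambda|\xi|^2$ for some $\lambda>0$.

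**(A2)** The phase response curve (PRC) $Z_\omega(\theta)=Z(\theta,0,\omega)=\sum_m z_m(\omega)e^{\mathrm im\theta}$ has $z_1(\omega)\ne0$ for every $\omega\in\Omega$.

Let neurons with frequencies $\omega_1,\dots,\omega_N$ receive the same measurable input $u$. Given initial phases $\varphi_j$ and target phases $\chi_j$, the steering problem is

$$
\begin{aligned}
\inf_u\quad&T\\
\text{s.t.}\quad&\theta_j(0)=\varphi_j,\quad r_j(0)=0,\quad \theta_j(T)\equiv\chi_j\pmod{2\pi}\quad\text{for all }j,\\
&|u(t)|\le M,\qquad \int_0^Tu\,dt=0 .
\end{aligned}\tag{2}
$$

Prescribing $\chi_j$ places the next spike of neuron $j$ anywhere within one natural period after $T$. Let $T_N(M)$ be the supremum of (2) over all $\varphi$ and $\chi$. We always take $M\le M_0$, where $M_0>0$ depends only on the family (1) and is fixed in Lemma 1.

**Theorem 1.** *Assume (A1) and (A2). Let $\omega_1,\omega_2,\dots$ be independent with a bounded density $g$ on $\Omega$. If $M_N\to0$ and $M_N\ge N^{-1/60}$, then almost surely*

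$$\lim_{N\to\infty}\frac{T_N(M_N)}N=2\pi\|g\|_\infty .$$

*For fixed $M\in(0,M_0]$, almost surely*

$$
2\pi\sup_I\frac{\int_Ig}{|I|+2M\|Z\|_\infty}\le\liminf_{N\to\infty}\frac{T_N(M)}N\le\limsup_{N\to\infty}\frac{T_N(M)}N\le2\pi\|g\|_\infty ,
$$

*where $I$ ranges over subintervals of $\Omega$.*

This follows from two deterministic bounds.

**Theorem 2.** *Assume (A1) and $M\le M_0$. If an interval $I$ contains $n$ of the frequencies, then*

$$T_N(M)\ge\frac{2\pi(n-1)}{|I|+2M\|Z\|_\infty}.$$

*This remains true without the charge constraint.*

**Theorem 3.** *Assume (A1) and (A2), and let $G,\eta>0$. The following holds for all $N$ beyond a threshold depending only on $G$, $\eta$ and the family (1). Take at most $N$ neurons such that*

- *their frequencies differ pairwise by at least $N^{-4}$;*
- *every interval of length $N^{-1/2}$ contains at most $G\sqrt N$ of the frequencies.*

*Then, for all $\varphi,\chi$ and every $T\ge(1+\eta)2\pi GN$, the constraints in (2) can be met with $M=N^{-1/60}$.*

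Rational relations among the frequencies are allowed, and $\Omega$ may span several octaves.

### 2.1 Derivation of the Lower Bound

We begin with the estimates that control the variable $r$.

**Lemma 1.** *There are $M_0\in(0,1]$ and $C_0,C>0$ such that the following hold when $|u|\le M\le M_0$.*

1. *The tube $|r|\le C_0M$ is invariant, and $|r|$ decays at least like $e^{-\lambda t}$ while $u=0$.*
2. *In this tube, the flow of (1) has Lipschitz constant at most $Ce^{C\|u\|_1}$.*
3. *If $r(0)=0$ and $\theta(0)$ is a smooth nondecreasing function of $\omega$, then $\theta(t)$ is nondecreasing in $\omega$.*
4. *Let $r(0)=0$ and $L\ge1/M$. On the ball $\|u\|_\infty<1/L$ of $L^\infty[0,L]$, the first two derivatives of $u\mapsto\theta(L)$ have norms at most $CL$ and $CL^3$. The derivative at $u=0$ is $w\mapsto\int_0^Lw(t)Z_\omega(\theta(0)+\omega t)\,dt$.*

*Proof.* By (A1), $\frac d{dt}|r|\le-\lambda|r|+C|u|$. This gives (1) of the lemma, and also $\int|r|\,dt\le C(1+\|u\|_1)$.

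Since $|\partial_\theta Y|+|\partial_\omega Y|\le C|r|$, the Jacobian $\mathcal J$ of the system in $(\theta,r)$ satisfies $\langle\mathcal J\xi,\xi\rangle\le C(|u|+|r|)|\xi|^2$. The transition matrices of the variational equation therefore have norm at most $Ce^{C\|u\|_1}$. This proves the second claim.

In the fourth claim these matrices are bounded by a constant. A first variation in a unit direction is thus $O(L)$. The equation for the second variation has a source term of size $O(L^2)$, so its solution is $O(L^3)$. The formula at $u=0$ is read off from the phase equation.

For the third claim, put $\alpha=\partial_\omega\theta$ and $\beta=\partial_\omega r$. Almost everywhere,

$$
\dot\alpha\ge1-CM(1+|\alpha|+|\beta|),\qquad
\tfrac d{dt}|\beta|\le-\lambda|\beta|+CM(1+|\alpha|+|\beta|).
$$

The initial data lie in the region $\{\alpha\ge0,\ |\beta|\le1+\alpha\}$. For small $M_0$, we have $\dot\alpha\ge\frac12$ near its face $\alpha=0$, and $\frac d{dt}(|\beta|-\alpha)\le-\frac12$ near its face $|\beta|=1+\alpha$. The region is therefore invariant. ∎

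*Proof of Theorem 2.* Number the $n$ neurons by increasing frequency. Start all of them at phase $0$, and prescribe $\chi_j=-j\delta$ with $\delta>0$ small. By Lemma 1(3), each difference $\theta_{j+1}(T)-\theta_j(T)$ is nonnegative. It is congruent to $-\delta$, so it is at least $2\pi-\delta$. Hence

$$(n-1)(2\pi-\delta)\le\theta_n(T)-\theta_1(T)\le T\,(|I|+2M\|Z\|_\infty).$$

Let $\delta\to0$. ∎

For a uniformly random target, the successive differences modulo $2\pi$ are independent and have mean $\pi$. The same proof then gives asymptotically half the bound, with probability tending to one as $n\to\infty$. Thus the linear growth is not caused by a few exceptional targets.

### 2.2 Synthesis of the Charge-Balanced Control

We now prove Theorem 3. Fix an integer $P\ge3$ with $2/P<\eta$, and set

$$
M=N^{-1/60},\quad R=M^{-1}\log^3N,\quad \ell=N^{1/9},\quad h=N^{-1/2},
$$

$$
\varepsilon=\ell h,\quad\rho=N^{-25},\quad\kappa=N^{-30}.
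$$

Note that $R=o(\ell)$ and $\ell^3\varepsilon\to0$. Constants $c,C>0$ depend only on the family, $G$ and $P$, and $N$ is always taken large.

A *rest* is an interval on which $u=0$. A neuron is *settled* if $|r|\le\zeta:=C_0e^{-\lambda R}$. By Lemma 1, every neuron is settled after a rest of length at least $R$.

#### 2.2.1 The Reset

**Lemma 2.** *There is a charge-balanced input of amplitude $M$ and duration $\tau\in[R,CN^{1/20}\log^5N]$, together with smooth functions $A,B$ on $\Omega$ and integers $m_j$, having the following properties.*

*The function $A$ is nondecreasing, $B$ is nonincreasing, and $D=A-B$ satisfies $D(b)-D(a)\le C\tau$.*

*Write $A_j=A(\omega_j)$ and $B_j=B(\omega_j)$. Suppose neuron $j$ starts settled, at a phase $\theta$ with $\operatorname{dist}(\theta-B_j,2\pi\mathbb Z)>\kappa$. Then it ends settled, at a phase within $2\kappa$ of*

$$A_j+2\pi\Big(m_j+\Big\lfloor\frac{\theta-B_j}{2\pi}\Big\rfloor\Big). \tag{3}$$

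*Proof.* Let $d=\pi/b$, and let $S$ be a large constant. A *block* consists of:

- a rest of length $s$, uniform in $[0,S]$;
- the input $\sigma M$ for time $d$, then $-\sigma M$ for time $d$, where $\sigma$ is an independent fair sign;
- a rest of length $R$.

Starting from $r=0$, the biphasic pulse changes the phase by the map

$$\psi\mapsto\psi+2d\omega+\sigma MH_1(\psi)+M^2H_2(\psi)+O_{C^1}(M^3),$$

where $H_1,H_2$ are smooth, periodic and independent of $\sigma$. Here

$$H_1(\psi)=\int_0^d\big[Z_\omega(\psi+\omega t)-Z_\omega(\psi+\omega t+\omega d)\big]dt .$$

Its first Fourier coefficient has modulus $|z_1(\omega)|\,|1-e^{\mathrm i\omega d}|^2/\omega\ge c$.

Consider two phases of the same neuron that differ by $x\in(0,2\pi)$, and let $x'$ be their difference after a block. Put $V(x)=\sqrt{x(2\pi-x)}$, so that $V^2$ is comparable to $\operatorname{dist}(x,2\pi\mathbb Z)$. Then $|x'-x|\le CMV^2$.

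Averaging a periodic function over the random rest gives its mean, up to $C/S$ times its supremum norm. The difference $H_2(\psi+x)-H_2(\psi)$ has mean zero. By Parseval's identity, the mean square of $H_1(\psi+x)-H_1(\psi)$ is at least $cV^4$. Therefore

$$
|\mathbb E(x'-x)|\le CM^2(S^{-1}+M)V^2,\qquad
\mathbb E(x'-x)^2\ge M^2(c-CS^{-1}-CM)V^4 .
$$

We have $|V'|\le\pi/V$, $V''=-\pi^2/V^3$ and $|V'''|\le C/V^5$. For $S$ large, Taylor's formula gives

$$\mathbb E\,V(x')\le(1-cM^2)V(x). \tag{4}$$

Concatenate $n_b=\lceil M^{-2}\log^2N\rceil$ independent blocks. The duration $\tau$ lies in the stated range. Let $Q(\theta,\omega)$ be the composition of their phase maps, each computed from $r=0$. It is the lift of a circle diffeomorphism, increasing in $\theta$. By Lemma 1(3) it is nondecreasing in $\omega$.

Divide the circle into $q=\lceil2\pi/\kappa\rceil$ equal arcs. Sum $V$ of the image length over all arcs and all neurons. By (4), the expected sum is at most $\pi Nq\,e^{-c\log^2N}<\kappa^2$. Fix a realization for which the sum is less than $\kappa^2$.

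Every image length is now within $\kappa^4$ of $0$ or $2\pi$. For each neuron these lengths add to $2\pi$, and $q\kappa^4<2\pi$. So there is a closed arc $I_j$ of length at most $\kappa$ whose complement is mapped by $Q(\cdot,\omega_j)$ onto an arc $I_j'$ of length at most $\kappa$.

Choose $\theta'\notin\bigcup_jI_j$ and $\theta''\notin\bigcup_jI'_j$, and define

$$A(\omega)=Q(\theta',\omega),\qquad Q(B(\omega),\omega)=\theta''.$$

These functions have the required monotonicity. The bound on $D$ follows from $|Q(\theta,\omega)-\theta-\omega\tau|\le CM\tau$. Modulo $2\pi$ we have $A_j\in I'_j$ and $B_j\in I_j$. Hence $Q(\cdot,\omega_j)$ maps $(B_j+\kappa,B_j+2\pi-\kappa)$ to within $\kappa$ of $A_j+2\pi m_j$ for some integer $m_j$. By periodicity, $Q$ obeys (3) with error at most $\kappa$.

The actual neuron is settled at the start of each block. By Lemma 1(2), each block contributes a phase error of at most $C\zeta$. Each block map has Lipschitz constant at most $1+CM$. The total error is thus at most $Cn_b(1+CM)^{n_b}\zeta$, which is less than $\kappa$ because $Mn_b=o(R)$. ∎

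We use this same reset throughout. Note that $\tau^2=o(\ell)$.

#### 2.2.2 Assignment of Neurons to Windows

A *window* consists of an input $v$ on $[0,L]$, followed by a rest of length $s\in[R,2R]$. Start neuron $j$ at $(\theta,r)=(A_j,0)$ and define

$$\Phi_j(v)=\theta_j(L)+\omega_js-B_j .$$

Then $\Phi_j(0)=D(\omega_j)+\omega_j(L+s)$. When $\Phi_j(v)\in2\pi\mathbb Z$, the neuron reaches the next reset on its exceptional arc. We assign each neuron to one window in which this nearly happens without input.

Cut $\Omega$ into half-open bins $J$ of length $h$, with left endpoints $\omega_J$; the last bin may be shorter and includes $b$. Call $J$ *good* if $D$ increases by at most $\varepsilon$ on $J$, and by at most $1/P$ on $\Omega\cap[\omega_J-14/\ell,\omega_J+14/\ell]$. Each point lies in at most $C/\varepsilon$ of the latter intervals. So at most $C\tau/\varepsilon$ bins are bad, and together they hold at most $CN\tau/\ell$ neurons.

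*(Case I: bad bins.)* Each neuron $i$ in a bad bin receives its own *short window*. Its length is $L=R$, and $s\in[R,2R]$ is chosen so that $\Phi_i(0)\in2\pi\mathbb Z$.

*(Case II: good bins.)* Take $K=\lceil(1+2/P)2\pi GN/\ell\rceil$ *long windows*, with $L=\ell$ and $s_k=R(1+k/K)$ for $k=1,\dots,K$. Put $F_k(\omega)=D(\omega)+\omega(\ell+s_k)$. Call window $k$ *eligible* for bin $J$ if

$$F_k(\omega_J)\in[2\pi n,2\pi n+\varepsilon)\quad\text{for some integer $n$ not divisible by $P$}. \tag{5}$$

As $k$ varies, $F_k(\omega_J)$ runs through an arithmetic progression. Its step is $\omega_JR/K=o(\varepsilon)$, and its total length tends to infinity. The number of eligible windows is therefore

$$\Big(1-\frac1P+o(1)\Big)\frac{K\varepsilon}{2\pi}\ge GNh ,$$

since $(1-1/P)(1+2/P)>1$. We can thus assign the neurons of each good bin to distinct eligible windows.

The set $\mathcal C$ of neurons assigned to a window is its *class*. Windows with empty class are discarded. In both cases there are integers $n_i$ with

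$$|\Phi_i(0)-2\pi n_i|\le4\varepsilon\qquad(i\in\mathcal C). \tag{6}$$

Let $\gamma=(P-1)/(P-\frac16)<1$. Call $\Lambda\subset\Omega$ *$L$-sparse* if the points of $L\Lambda$ are at least $1$ apart and every interval of length $x$ contains at most $\gamma x/2\pi+P$ of them.

**Lemma 3.** *The frequencies of each class are $L$-sparse. They remain so after adding one frequency at distance at least $1/L$ from all of them.*

*Proof.* Only long windows need an argument. Members of a class lie in distinct bins, and $F_k$ increases by more than $\varepsilon$ between the left endpoints of distinct bins. So the integers $n_i$ from (5) increase strictly with frequency.

Let $i,i'$ be consecutive members and put $\nu=n_{i'}-n_i$. We claim that

$$\ell(\omega_{i'}-\omega_i)\ge2\pi\Big(1-\frac1{6P}\Big)\min(\nu,2).$$

This is clear if the left side exceeds $13$. Otherwise, goodness gives $(\ell+s_k)(\omega_{i'}-\omega_i)\ge2\pi\nu-8\varepsilon-1/P$. The claim follows because $s_k=o(\ell)$ and $2\pi>6$.

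Among $P$ consecutive members some step has $\nu\ge2$, since multiples of $P$ are omitted. After scaling by $\ell$, their span is therefore at least $2\pi(P-\frac16)$. Hence an interval of length $x$ contains at most $\gamma x/2\pi+P-1$ scaled frequencies. ∎

#### 2.2.3 Tuning of a Window

The following linear statement is proved in Appendix B.

**Lemma 4.** *Let $L$ be large, let $\Lambda$ be $L$-sparse, and let $(\psi_\omega)_{\omega\in\Lambda}$ be any phases. There is a linear map $E:\mathbb R^\Lambda\to L^\infty[0,L]$ such that*

$$\|Ey\|_\infty\le C\|y\|_\infty,\qquad\int_0^LEy\,dt=0,\qquad\int_0^LEy(t)\,Z_\omega(\psi_\omega+\omega t)\,dt=y_\omega .$$

We use it to give each member of a class its own control parameter, while keeping all other neurons off their exceptional arcs.

**Lemma 5.** *Each window admits charge-balanced inputs $v(y)$, affine in $y\in[-1,1]^{\mathcal C}$, with $\|v(y)\|_\infty<1/L\le M$ and*

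$$
|\Phi_i(v(y))-2\pi n_i-\rho y_i|\le\rho/2\quad(i\in\mathcal C),\qquad
\operatorname{dist}(\Phi_j(v(y)),2\pi\mathbb Z)\ge\rho\quad(j\notin\mathcal C).
$$

*Proof.* Primes denote derivatives with respect to $v$.

*Step 1: exact tuning of the class.* We find a charge-balanced $v_*$ with $\|v_*\|_\infty\le C\varepsilon$ and $\Phi_i(v_*)=2\pi n_i$ for $i\in\mathcal C$. For a short window take $v_*=0$. For a long window, take $E$ from Lemma 4 with the phases $A_i$, and consider

$$y\mapsto y-\big(\Phi_i(Ey)-2\pi n_i\big)_{i\in\mathcal C}.$$

On $\|y\|_\infty\le8\varepsilon$ its Lipschitz constant is $O(L^3\varepsilon)=o(1)$, by Lemma 1(4). By (6) it maps this ball into itself. Its fixed point gives $v_*=Ey$.

Moreover, $\|\Phi_j'(v_*)-\Phi_j'(0)\|=o(1)$ uniformly in $j$. Lemma 4 and a Neumann series give the following fact:

$(*)$ For any set of neurons with $L$-sparse frequencies, the map $w\mapsto(\Phi'_j(v_*)w)_j$ has a right inverse of norm at most $C$, with charge-balanced values.

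*Step 2: the other neurons.* Call $j\notin\mathcal C$ *near* if $|\omega_j-\omega_i|<1/L$ for some $i\in\mathcal C$.

Suppose first that $j$ is near $i$ and the window is long. Lemma 1(3) and the monotonicity of $A$ and $B$ give

$$|\Phi_j(v_*)-\Phi_i(v_*)|\ge s|\omega_j-\omega_i|\ge N^{-4}.$$

Since the bin of $i$ is good, the same difference is at most $1/P+(\ell+2R)/\ell+C\ell\varepsilon<2$. Hence

$$\operatorname{dist}(\Phi_j(v_*),2\pi\mathbb Z)\ge N^{-4}. \tag{7}$$

For every other $j\notin\mathcal C$ we construct a charge-balanced $w_j$ with

$$\|w_j\|_\infty\le CN^4,\qquad\Phi_j'(v_*)w_j=1,\qquad\Phi'_i(v_*)w_j=0\quad(i\in\mathcal C). \tag{8}$$

If $j$ is not near, this follows from Lemma 3 and $(*)$.

It remains to treat a near $j$ in a short window, where $\mathcal C=\{i\}$ and $v_*=0$. Let $p(t)=\cos(\omega_jt+\vartheta)$ on $[0,2\pi/\omega_j]$, and let $p=0$ elsewhere. The input $p(t)-p(t-2\pi/\omega_i)$ is charge-balanced, and $\Phi_i'(0)$ annihilates it by periodicity. For a suitable $\vartheta$, its image under $\Phi'_j(0)$ is

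$$\frac{2\pi}{\omega_j}\,|z_1(\omega_j)|\,\big|1-e^{2\pi\mathrm i\omega_j/\omega_i}\big|\ge cN^{-4},$$

because $N^{-4}\le|\omega_j-\omega_i|<1/R$. Normalizing gives (8).

*Step 3: removal of coincidences.* Let $w=\sum_j\sigma_jw_j$, where the $\sigma_j$ are independent and uniform in $[-N^{-20},N^{-20}]$. Conditionally on the other coefficients, $\Phi_j(v_*)+\Phi_j'(v_*)w$ is uniform on an interval of length $2N^{-20}$. It lies within $N^{-22}$ of $2\pi\mathbb Z$ with probability at most $N^{-2}$. Fix $w$ for which this happens for none of the neurons covered by (8).

Let $E_*$ be the right inverse from $(*)$ for $\mathcal C$, and put

$$v(y)=v_*+w+\rho E_*y .$$

Then $\|v(y)-v_*\|_\infty\le CN^{-15}$. All first-order Taylor remainders at $v_*$ are at most $CL^3N^{-30}\le N^{-29}$.

For $i\in\mathcal C$ the linear approximation is exactly $2\pi n_i+\rho y_i$. For neurons covered by (8), the term in $y$ is at most $CL\rho=o(N^{-22})$. For neurons covered by (7), the whole change is at most $CLN^{-15}=o(N^{-4})$. ∎

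#### 2.2.4 Completion of the Synthesis

*Proof of Theorem 3.* Apply one reset, and then all the windows in any order, each followed by a reset. Every neuron belongs to exactly one class, so the input is parametrized by a vector $y$ with one coordinate $y_j\in[-1,1]$ per neuron. The input is charge-balanced and bounded by $M$. Its duration is independent of $y$ and satisfies

$$
T_0\le\tau+K(\ell+2R+\tau)+\frac{CN\tau}{\ell}(3R+\tau)=\Big(1+\frac2P\Big)2\pi GN+o(N).
$$

Thus $T_0\le T-1$. Add an initial rest of length $t_0\in[0,1]$ and a final rest of length $t_1=T-T_0-t_0$. Choose $t_0$ so that, for every $j$,

$$
\operatorname{dist}(\varphi_j+\omega_jt_0-B_j,2\pi\mathbb Z)>\kappa,\qquad
\operatorname{dist}(\chi_j-\omega_jt_1-A_j,2\pi\mathbb Z)>2\kappa. \tag{9}
$$

This is possible because the excluded values of $t_0$ have measure $O(N\kappa)$.

Fix $j$. Let $y_j=\pm1$, and let all other coordinates be arbitrary. By (9) and Lemma 2, neuron $j$ leaves the first reset within $2\kappa$ of a point $A_j+2\pi\nu$, where the integer $\nu$ does not depend on $y$.

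Suppose it leaves some reset settled and within $2\kappa$ of $A_j+2\pi\nu$. The next window has $\|v\|_1\le1$. By Lemma 1(2), the neuron reaches the following reset settled, at phase

$$B_j+2\pi\nu+\Phi_j(v(y))+O(\kappa).$$

By Lemma 5, $\Phi_j(v(y))$ is at least $\rho/2$ away from $2\pi\mathbb Z$, and $\kappa=o(\rho)$. Lemma 2 therefore applies again, and $\nu$ is replaced by

$$\nu+m_j+\lfloor\Phi_j(v(y))/2\pi\rfloor .$$

In windows whose class does not contain $j$, this increment is independent of $y$, by Lemma 5 and continuity. In the window of $j$, the floor equals $n_j-1$ for $y_j=-1$ and $n_j$ for $y_j=1$. By induction there is an integer $\nu_j$, independent of $y$, such that

$$
\begin{aligned}
|\theta_j(T)-\omega_jt_1-A_j-2\pi\nu_j|&\le2\kappa&&\text{on the face }y_j=-1,\\
|\theta_j(T)-\omega_jt_1-A_j-2\pi(\nu_j+1)|&\le2\kappa&&\text{on the face }y_j=1 .
\end{aligned}
$$

By (9), there is $\tilde\chi_j\equiv\chi_j\pmod{2\pi}$ such that $\theta_j(T)-\tilde\chi_j$ is negative on the first face and positive on the second. The final phases are continuous on the whole cube. The Poincaré–Miranda theorem (Appendix A) gives a point $y$ at which $\theta_j(T)=\tilde\chi_j$ for all $j$. ∎

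### 2.3 Randomly Distributed Frequencies

*Proof of Theorem 1.* The probability that two of the first $N$ frequencies differ by less than $N^{-4}$ is at most $\|g\|_\infty N^{-2}$.

Fix $G>\|g\|_\infty$ and $\delta>0$ with $(1+\delta)\|g\|_\infty<G$. Every interval of length $N^{-1/2}$ that meets $\Omega$ lies in one of $O(\sqrt N)$ fixed intervals of length $(1+\delta)N^{-1/2}$. By Chernoff's bound, each of these contains more than $G\sqrt N$ frequencies with probability at most $e^{-c\sqrt N}$.

By the Borel–Cantelli lemma, Theorem 3 almost surely applies for all large $N$. Letting $G\downarrow\|g\|_\infty$ and $\eta\downarrow0$ gives both upper bounds.

The lower bounds follow from Theorem 2 and the strong law of large numbers, applied to intervals with rational endpoints. When $M_N\to0$, we also use $\sup_I|I|^{-1}\int_Ig=\|g\|_\infty$, which follows from Lebesgue's differentiation theorem. ∎

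Since Theorem 2 does not use charge balance, removing that constraint leaves the limit unchanged.

## 3. Examples

### 3.1 SNIPER and Sinusoidal Phase Models

The PRCs $z_d(1-\cos\theta)$ and $z_d\sin\theta$ satisfy (A2) whenever $z_d$ is a smooth nonvanishing function of $\omega$. This includes the choice $z_d=2/\omega$ used in [3].

Take $N$ equally spaced frequencies spanning $[a,b]$. Theorem 3 applies with any $G>1/(b-a)$, and Theorem 2 applies with $I=\Omega$. For $M_N$ as in Theorem 1,

$$T_N(M_N)\sim\frac{2\pi N}{b-a}=\frac N{\Delta f},$$

where $\Delta f$ is the spread of firing rates. A spread of 20 Hz thus gives an asymptotic cost of 50 ms per neuron in either model.

### 3.2 The Number of Neurons Controllable in a Given Time

When the available time is too short for the whole population, the same bounds determine how much of it can be controlled.

**Corollary.** *Under the assumptions of the first part of Theorem 1, fix $t>0$. Let $n_N$ be the largest size of a subpopulation whose worst-case minimum time is at most $tN$, with no condition on the other neurons. Then almost surely*

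$$\frac{n_N}N\longrightarrow\int_\Omega\min\Big\{g(\omega),\frac t{2\pi}\Big\}\,d\omega .$$

*Proof.* Partition $\Omega$ into finitely many equal intervals $I$. Theorem 2 and the law of large numbers give

$$\limsup_{N\to\infty} \frac{n_N}N\le\sum_I\min\Big\{\int_Ig,\frac{t|I|}{2\pi}\Big\}.$$

The sum tends to the stated integral as the mesh tends to zero, because the piecewise averages of $g$ converge to $g$ in $L^1$.

Conversely, fix $0<G'<G<t/2\pi$. Retain neuron $j$ independently with probability $\min\{1,G'/g(\omega_j)\}$. The retained fraction tends to $\int\min\{g,G'\}$. As in Section 2.3, the retained neurons eventually satisfy the hypotheses of Theorem 3 with constant $G$. Apply that theorem with $(1+\eta)2\pi G\le t$, and let $G'\uparrow t/2\pi$. ∎

In this regime, a stimulus of duration $T$ can control asymptotically $T\Delta f$ neurons in a band of firing rates of width $\Delta f$, provided enough neurons are present throughout the band.

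## 4. Validity for Full State-Space Models

The stimulus lasts for a time of order $N$, so a small error per cycle in the phase reduction cannot be ignored. This is why $r$ was kept in (1). We now check that (1) and (A1) require only a change of coordinates.

Let $\dot x=f(x,\omega)+e(x,\omega)u$ be a smooth family of systems in Euclidean space. Suppose it has a smooth family of exponentially stable limit cycles with periods $2\pi/\omega$, for $\omega\in\Omega$. Near the cycles there is a smooth asymptotic phase $\theta(x,\omega)$ with $\nabla_x\theta\cdot f=\omega$ [13, 14]. The normal bundle of the cycles is orientable, hence trivial, so there are transversal coordinates $\tilde r$ vanishing on them.

Let $U(t;\theta,\omega)$ be the fundamental matrix of the linearized $\tilde r$-equation along the cycle, started at phase $\theta$. Exponential stability shows that

$$\Pi(\theta,\omega)=\int_0^\infty U^{\mathsf T}U\,dt$$

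is smooth, periodic in $\theta$ and positive definite. Along linearized solutions, $\frac d{dt}\xi^{\mathsf T}\Pi\xi=-|\xi|^2$. In the coordinates $(\theta,r)$ with $r=\Pi^{1/2}\tilde r$, the system therefore has the form (1), and (A1) holds on a thin tube.

Provided its PRCs satisfy (A2), the full system thus obeys Theorems 1–3, with its asymptotic phases steered exactly. The constructed input also leaves each state within $O(e^{-\lambda R})$ of its cycle.

For Hodgkin–Huxley or Morris–Lecar neurons with different baseline currents, this applies on any compact current interval where the cycle is exponentially stable, its frequency has nonzero derivative, and $z_1\ne0$. We have not verified these conditions rigorously for particular parameter values.

## 5. Conclusion and Future Work

For one-parameter families of uncoupled neurons satisfying (A1) and (A2), and in the weak-input regime of Theorem 1, the peak density of natural frequencies alone determines the leading term of the time needed to impose an arbitrary spike pattern.

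The result is a limit on exact control. The construction needs precise knowledge of the model, is very sensitive to perturbations, and is proved only for very large $N$. It is not a practical stimulation protocol as it stands.

Several questions remain. The exponent $1/60$ has not been optimized. At fixed amplitude we have bracketed $T_N/N$ but have not identified its limit. It is also open how the law changes with noise, coupling, or heterogeneity in several parameters.

## Appendix A. The Beurling and Poincaré–Miranda Theorems

For $\Sigma\subset\mathbb R$, let $D^+(\Sigma)=\limsup_{x\to\infty}x^{-1}\sup_t\#(\Sigma\cap[t,t+x])$.

**Theorem A1** (Ingham, Beurling; see [7]). *Suppose the points of $\Sigma$ are at least $1$ apart, and let $I$ be a bounded interval. For finitely supported coefficients,*

$$\int_I\Big|\sum_{\mu\in\Sigma}c_\mu e^{\mathrm i\mu t}\Big|^2dt\le C(|I|)\sum_\mu|c_\mu|^2 .$$

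*If $|I|>2\pi D^+(\Sigma)$, the integral is also at least $c(\Sigma,|I|)\sum_\mu|c_\mu|^2$, with $c(\Sigma,|I|)>0$.*

For fixed $|I|>\gamma$, the lower constant is uniform over all finite $1$-separated sets with at most $\gamma x/2\pi+P$ points in every interval of length $x$. To see this, suppose such sets $\Sigma_n$ had constants tending to zero. Translating a set does not change its constant, so place them in order, with a gap of $2^n$ after $\Sigma_n$. An interval of large length $x$ meets $O(\log x)$ of them. Their union therefore has $D^+\le\gamma/2\pi$, which contradicts the theorem.

**Theorem A2** (Poincaré–Miranda; see [15]). *Let $F:[-1,1]^n\to\mathbb R^n$ be continuous. Suppose that, for each $j$, $F_j\le0$ on the face $y_j=-1$ and $F_j\ge0$ on the face $y_j=1$. Then $F$ has a zero.*

## Appendix B. The Moment Problem for a General Phase Response Curve

We prove Lemma 4. A higher harmonic of one neuron may coincide with the frequency of another, so we work upward through frequency bands.

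Put $\tilde Z_\omega=Z_\omega-z_0(\omega)$. For real coefficients $\mathbf c=(c_0,(c_\omega)_{\omega\in\Lambda})$, let

$$f(t)=c_0+\sum_{\omega\in\Lambda}c_\omega\tilde Z_\omega(\psi_\omega+\omega t).$$

Since $\#\Lambda\le CL$, we have $|f|\le C\sqrt L\,\|\mathbf c\|_2$ on $\mathbb R$. We claim that

$$\sqrt L\,\|\mathbf c\|_2\le C\|f\|_{L^2[0,L]}. \tag{10}$$

Rescale time by $L$ and apply the upper bound in Theorem A1 to each harmonic. Smoothness gives $\sum_m\sup_\omega|z_m(\omega)|<\infty$. Hence, for every $\Lambda'\subset\Lambda$ and every interval $I$ of length at most $L$,

$$\Big\|\sum_{\omega\in\Lambda'}c_\omega\tilde Z_\omega(\psi_\omega+\omega t)\Big\|_{L^2(I)}\le C\sqrt L\,\|\mathbf c|_{\Lambda'}\|_2. \tag{11}$$

Let $a_q=(3/2)^qa$ for $q\ge0$, and let $\mathbf c^{(q)}$ consist of the coefficients with $\omega\in[a_q,a_{q+1})$. The number of bands meeting $\Omega$ depends only on $b/a$. Fix a Schwartz function $k_q$ whose Fourier transform equals $1$ on $[a_q,a_{q+1}]$ and is supported in $(0,2a_q)$. Then

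$$k_q*f=\sum_{\omega\ge a_q}c_\omega z_1(\omega)\hat k_q(\omega)e^{\mathrm i(\psi_\omega+\omega t)}+k_q*f_{<q},$$

where $f_{<q}$ is the part of $f$ contributed by the neurons with $\omega<a_q$.

Let $I'$ be the interval of length $(1+\gamma)L/2$ centered in $[0,L]$. Splitting $f$ into its parts inside and outside $[0,L]$, and using the rapid decay of $k_q$, gives

$$\|k_q*f\|_{L^2(I')}\le C\|f\|_{L^2[0,L]}+C\|\mathbf c\|_2 .$$

Bound the exponential sum from below on $I'$, using (A2) and the uniform form of Theorem A1. Bound $k_q*f_{<q}$ from above, using (11) and Minkowski's inequality. The result is

$$\sqrt L\,\|\mathbf c^{(q)}\|_2\le C\|f\|_{L^2[0,L]}+C\sqrt L\sum_{p<q}\|\mathbf c^{(p)}\|_2+C\|\mathbf c\|_2 .$$

Induct on $q$, and then use (11) to bound $c_0$. This gives $\sqrt L\|\mathbf c\|_2\le C\|f\|_{L^2[0,L]}+C\|\mathbf c\|_2$, which implies (10) for large $L$.

By (10), the Gram matrix of the functions $1$ and $\tilde Z_\omega(\psi_\omega+\omega t)$ on $[0,L]$ has an inverse of norm at most $C/L$. Define $Ey$ to be the unique $f$ in their span with

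$$\int_0^Lf\,dt=0,\qquad\int_0^Lf(t)\,\tilde Z_\omega(\psi_\omega+\omega t)\,dt=y_\omega .$$

Its coefficients satisfy $\|\mathbf c\|_2\le C\|y\|_2/L\le C\|y\|_\infty/\sqrt L$, so $\|Ey\|_\infty\le C\|y\|_\infty$. Since $Ey$ has mean zero, $\tilde Z_\omega$ may be replaced by $Z_\omega$ in the moments. ∎

## References

1. Nabi A, Moehlis J. Time optimal control of spiking neurons. J Math Biol. 2012;64:981–1004.
2. Dasanayake IS, Li JS. Design of charge-balanced time-optimal stimuli for spiking neuron oscillators. 2012. arXiv:1211.4549.
3. Li JS, Dasanayake I, Ruths J. Control and synchronization of neuron ensembles. arXiv:1111.6306.
4. Zlotnik A, Nagao R, Kiss IZ, Li JS. Phase-selective entrainment of nonlinear oscillator ensembles. Nat Commun. 2016;7:10788.
5. Nandi A, Schättler H, Ritt JT, Ching S. Fundamental limits of forced asynchronous spiking with integrate and fire dynamics. J Math Neurosci. 2017;7:11.
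6. O'Keeffe KP. Learning to synchronize in minimum time. 2026. arXiv:2608.10354.
7. Komornik V, Loreti P. Fourier Series in Control Theory. New York: Springer; 2005. Beurling's theorem is Theorem 9.2.
8. Landau HJ. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 1967;117:37–52.
9. Morancey M, Nersesyan V. Simultaneous global exact controllability of an arbitrary number of 1D bilinear Schrödinger equations. 2013. arXiv:1306.5851.
10. Teramae J, Tanaka D. Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators. Phys Rev Lett. 2004;93:204103.
11. Nakao H, Arai K, Nagai K, Tsubo Y, Kuramoto Y. Synchrony of limit-cycle oscillators induced by random external impulses. Phys Rev E. 2005;72:026220.
12. Jones WB, Ruscheweyh S. Blaschke product interpolation and its application to the design of digital filters. Constr Approx. 1987;3:405–409.
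13. Guckenheimer J. Isochrons and phaseless sets. J Math Biol. 1975;1:259–273.
14. Hirsch MW, Pugh CC, Shub M. Invariant Manifolds. Lecture Notes in Mathematics 583. Berlin: Springer; 1977.
15. Kulpa W. The Poincaré–Miranda theorem. Amer Math Monthly. 1997;104:545–550.
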